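# Dropout and the Sample Complexity of Deep Convolutional ReLU Networks: A Percolation Threshold and a Quartic Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dropout is a standard safeguard against over-fitting in Convolutional Neural Networks (CNNs). We determine, up to logarithmic factors, how the worst-case training set size grows with depth when it is used. We consider ReLU CNNs with $d$ layers of $3\times3$ filters, a fixed number $c\ge3$ of channels, a fixed and sufficiently large last feature map, unrestricted weights, no pooling or normalization, and dropout on every convolutional unit. The answer changes exactly at the critical point of oriented percolation. At or below the critical retention probability, a deep network almost ignores its input. At every larger retention probability, about $d^2$ samples are necessary and sufficient, as without dropout. Averaging the output over all dropout masks raises the VC dimension to $\Theta(d^4)$. We also find the fat-shattering dimension at every scale between these two regimes.**

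## I. Introduction

How much training data does a CNN of depth $d$ need? Kabkab, Hand and Chellappa [1] showed that a constant times $d^4$ samples suffice when the layers have bounded size. Their experiments used dropout [2], which their analysis could not distinguish from ordinary training, because the usual test-time network ranges over the same class in both cases. They nevertheless expected deep CNNs without dropout to over-fit much more. This leaves open whether dropout changes the dependence on depth.

Without dropout, a ReLU network with $W$ parameters and $d$ layers has VC dimension about $Wd$ [3], [4], and related bounds hold for CNNs [5]. At a fixed number of channels, this is about $d^2$. With dropout, the main generalization bounds constrain norms of the weights or an induced regularizer [6], [7]. Averages over masks are studied in [8], and approximation by dropout networks in [9], [10]. The VC argument in [10] freezes one mask. It limits what a noisy network can do, but does not show how much capacity survives the noise at bounded channel count.

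In this paper, we answer the question for ReLU CNNs with unrestricted weights, a fixed number of channels, and no pooling or normalization. Each convolutional unit is retained with probability $p$. We identify a critical value $p_c<1/2$ and prove the following.

- If $p\le p_c$, the probability of predicting a given label becomes independent of the image as $d$ grows.
- If $p>p_c$ and the last feature map exceeds a constant size, the noisy network reliably realizes every labeling of $\Omega(d^2/\log^2d)$ images. Conversely, $O(d^2\log d)$ samples always suffice to control its error. Thus no fixed dropout rate lowers the depth exponent and leaves the network usable.
- For every $p\in(0,1)$, the classifier which averages the output over all masks has VC dimension $\Theta(d^4)$.
- In the regime of the second statement, the fat-shattering dimension at scale $\gamma\le1/4$ is $d\cdot\min\{d+\ln(1/\gamma),d^3\}$, up to logarithmic factors in $d$.

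It is a familiar idea that a signal is lost when no path survives; see [11] for noisy circuits and [12] for dropout. The main work is in the converse. Just above $p_c$, surviving paths are sparse, they add up in unknown numbers, and every dropped inhibitory unit can create a wrong value that then spreads. We overcome this by storing information in orders of magnitude and by making wrong values subcritical while correct ones remain supercritical. Alternating computation with restoration goes back to von Neumann [13], and extracting labels from the digits of a weight follows [3], [4].

Section II defines the architecture, section III proves the capacity bounds, and section IV converts them into training set sizes.

## II. Network architecture

Fix integers $c\ge3$ and $s\ge0$, and a retention probability $0<p<1$. Let $Q_r=\{-r,\dots,r\}^2$ and $(z)_+=\max\{0,z\}$. An image $x=x^0$ consists of $c$ real feature maps on $Q_{d+s}$. For $1\le l\le d$, the $l$-th layer outputs $c$ maps on $Q_{d+s-l}$ and has the following parts:

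(i) *a filter bank sublayer*, which computes the pre-activations
$$z_j^l(u)=b_j^l+\sum_{i=1}^c\sum_{o\in Q_1}k_{ij}^l(o)\,x_i^{l-1}(u+o);$$

(ii) *a rectification and dropout sublayer*, which outputs $x_j^l(u)=\xi_j^l(u)\,(z_j^l(u))_+$.

The entries of the mask $\xi$ are independent, and equal $1$ with probability $p$ and $0$ otherwise. The output $F_\theta(x,\xi)$ is an affine function of $x^d$. The parameter vector $\theta\in\mathbb R^W$ collects its coefficients, the filters and the biases. There are $W=\Theta(d)$ parameters and $U=\Theta(d^3)$ units.

Throughout, $d$ is sufficiently large. Implied constants may depend on $c$, $s$ and $p$.

Unlike [1], we omit pooling, normalization and $\tanh$, apply dropout in the convolutional layers, and let the image grow with the receptive field. Our lower bounds also hold for the nonlinearity $(\tanh z)_+$ of [1]. Indeed, $\eta^{-1}(\tanh\eta z)_+\to(z)_+$ as $\eta\to0$, the factors $\eta^{\pm1}$ can be absorbed into the weights, and each lower bound involves finitely many strict inequalities.

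## III. Relationship between depth, dropout and capacity

### A. Problem formulation

One parameter vector defines three predictors:
$$f_\theta(x)\triangleq\Pr_\xi[F_\theta(x,\xi)>0],\qquad h_\theta(x)\triangleq1\big(F_\theta(x,p\mathbf 1)>0\big),\qquad \bar h_\theta(x)\triangleq1\big(\mathbb E_\xi F_\theta(x,\xi)>0\big).$$
The first describes the noisy network seen during training. The second is the usual *weight-scaled* classifier. The third is the *averaged* classifier which weight scaling is meant to approximate. For a logistic output, it thresholds the normalized geometric mean over all masks [2], [8].

Given a target $h^*$, a distribution $\mathcal D$ and an i.i.d. training set $S$, the training and testing errors under dropout are
$$\hat e_S(\theta)\triangleq\frac1{|S|}\sum_{x\in S}|f_\theta(x)-h^*(x)|,\qquad e(\theta)\triangleq\mathbb E_{\mathcal D}|f_\theta(x)-h^*(x)|. \tag{1}$$

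Images $x_1,\dots,x_m$ are *$\gamma$-shattered* if there are numbers $r_i$ such that, for every $y\in\{0,1\}^m$, some $\theta$ has $f_\theta(x_i)\ge r_i+\gamma$ when $y_i=1$ and $f_\theta(x_i)\le r_i-\gamma$ when $y_i=0$. The largest such $m$ is the fat-shattering dimension $\mathrm{fat}_\gamma(d)$.

Call a site $(u,l)$ *open* if at least one of its $c$ units is retained. Sites are independently open with probability $\rho=1-(1-p)^c$. This gives oriented site percolation on $\mathbb Z^2\times\mathbb N$. For $A\subseteq\mathbb Z^2$, let $A_0=A$ and
$$A_{t+1}=\{u\in A_t+Q_1:(u,t+1)\text{ is open}\}.$$
A site $u$ *survives* if $\{u\}_t\ne\emptyset$ for all $t$. Let $\rho_c$ be the critical value for survival, and define
$$p_c\triangleq1-(1-\rho_c)^{1/c}. \tag{2}$$
Our lattice contains the usual oriented square lattice, so $\rho_c\le3/4$ [14]. In particular, $p_c<1/2$.

We use three published facts.

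**(P1)** If $\rho\le\rho_c$, then $\Pr[\{0\}_t\ne\emptyset]\to0$ [15]–[17]. The convergence is exponential if $\rho<\rho_c$ [18].

**(P2)** If $\rho>\rho_c$, there is $v\in(0,1]$ such that
$$\Pr\big[0\text{ survives, and }\{0\}_T\ne(\mathbb Z^2)_T\text{ somewhere in }[-vT,vT]^2\big]\to0\quad\text{as }T\to\infty.$$
This is part of the shape theorem; see [17] for general neighborhoods.

**(P3)** For every $k$ and $\eta>0$, there is $\eta'>0$ with the following property [19], [20]. Let $G_0\ni0,G_1,\dots$ be random subsets of $\mathbb Z$. Given the past, suppose that each $a\in G_n$ succeeds with probability at least $1-\eta'$, independently for families of points more than $k$ apart. Suppose that a success puts $a-1$ and $a+1$ in $G_{n+1}$. Then, with probability at least $1-\eta$, no $G_n$ is empty.

### B. Counting sign patterns

Since there are exponentially many masks, we need a count in which the number of inputs is raised to the power $W$, rather than $Wd$. We combine the layerwise partition of [3] with the reduction to $W$ constraints used in [21].

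**Lemma 1** *Let $F_1,\dots,F_n$ be functions of $\theta$, each being the output or a pre-activation for a fixed image and a fixed real mask. The number of values taken by $\big(1(F_i(\theta)>0)\big)_{i\le n}$ is at most*
$$(2n+1)^W(8\mathrm e\,dU)^{Wd}(2d+1)^W=(2n+1)^W\,2^{O(d^2\log d)}. \tag{3}$$

*Proof:* Fix one parameter vector for each pattern $y$. Choose $\tau_i>0$ below all positive values of $F_i$ at these vectors. A locally Lipschitz map $\mathbb R^W\to\mathbb R^{W+1}$ has an image of measure zero, so we may assume that no $\theta$ satisfies $W+1$ of the equations $F_i=\tau_i$.

Let $C_y$ be the nonempty closed set on which $F_i\ge\tau_i$ for $y_i=1$ and $F_i\le\tau_i$ for $y_i=0$. Almost every point $z\in\mathbb R^W$ has a unique nearest point $\theta_y$ in each $C_y$. Fix such a $z$, and let $I=\{i:F_i(\theta_y)=\tau_i\}$.

The pattern $y$ is determined by $I$, $y|_I$ and $\theta_y$. Since $|I|\le W$, there are at most $(2n+1)^W$ choices of $(I,y|_I)$. Moreover, $\theta_y$ is a strict local minimizer of $\|\theta-z\|^2$ on $\{F_i=\tau_i,\ i\in I\}$. We count these minimizers for a fixed $I$.

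Partition $\mathbb R^W$ into cells according to the signs, in $\{-,0,+\}$, of all pre-activations on the inputs indexed by $I$. Given the signs in earlier layers, a layer contributes at most $WU$ polynomials of degree at most $d$. Any $k\ge W$ such polynomials have at most $(8\mathrm e\,dk/W)^W$ sign vectors [22]. Hence there are at most $(8\mathrm e\,dU)^{Wd}$ cells.

A cell is defined by polynomial equations and strict inequalities, and each $F_i$, $i\in I$, is a polynomial on it. Let $H$ be the sum of the squares of these equations and of the polynomials $F_i-\tau_i$. Then $\deg H\le2d+2$, and every $\theta_y$ in the cell is a strict local minimizer on $\{H=0\}$.

Take disjoint small balls around these points. For large $\lambda$, the polynomial $\|\theta-z\|^2+\lambda H$ is larger on each boundary than at the corresponding center. Adding a small generic linear function preserves this and makes all critical points nondegenerate. Each ball contains one, so Bézout's theorem allows at most $(2d+1)^W$ balls. ■

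In particular, the functions $(x,\xi)\mapsto1(F_\theta(x,\xi)>0)$ have VC dimension $O(d^2\log d)$, and so do the weight-scaled classifiers.

### C. The noisy network

The layers which compute will transmit much less reliably than the layers which only relay. We first show that percolation tolerates them if they are far enough apart. A related result for random bad layers in one spatial dimension appears in [23]. We need the explicit relation between $\pi$ and $T$ below.

**Lemma 2** *Let $\rho>\rho_c$ and $\eta>0$. There are $M$ and $T_0$ such that the following holds for $T\ge T_0$ and $M/T^2\le\pi\le1$. Start with $Q_T$ occupied. In each round, keep every occupied site independently with probability $\pi$, and then perform $T$ steps of percolation. With probability at least $1-\eta$, the process never dies out.*

*Proof:* Let $\sigma>0$ be the survival probability of a site. Set $\alpha=\rho\sigma/2$ and $L=\lfloor vT/2\rfloor$. We take $T_0$ large enough that $L\ge vT/3$.

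Call the box $R_a=[aL,(a+1)L)\times[0,L)$ *good* if it contains at least $\alpha L^2$ occupied sites. Initially, $R_0$ is good. A good box *succeeds* if the descendants of its sites make both $R_{a-1}$ and $R_{a+1}$ good after one round. This event depends only on variables within distance $T$ of $R_a$. Thus (P3) applies with $k=\lceil6/v\rceil+2$, and it suffices to bound the probability of failure by $\eta'$. We use four estimates.

First, there is $J$ such that any $J$ sites include a surviving one with probability at least $1-\eta'/4$. To see this, choose $g$ with $(1-\sigma)^g\le\eta'/8$. Choose $t$ so that a site reaches time $t$ without surviving with probability at most $\eta'/(8g)$. Any $J=g(4t+1)^2$ sites include $g$ at mutual distances greater than $2t$, and these evolve independently until time $t$.

Second, the number of kept sites in a good box is binomial with mean at least $\alpha v^2M/9$. For large $M$, it is at least $J$ with probability at least $1-\eta'/4$. Fix $J$ of the kept sites.

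Third, $R_{a\pm1}$ lie within distance $vT$ of every site of $R_a$. Apply (P2) to the $J$ fixed sites. For large $T$, with probability at least $1-\eta'/4$, each of them that survives reaches all of $(\mathbb Z^2)_T\cap R_{a\pm1}$.

Fourth, by time reversal, $(\mathbb Z^2)_T$ stochastically contains the set of open sites with an infinite open backward path. This set is a translation-equivariant function of independent variables, so it is ergodic, and its density is $2\alpha$. For large $T$, it therefore has at least $\alpha L^2$ points in each of $R_{a\pm1}$ with probability at least $1-\eta'/4$.

When all four events occur, the box succeeds. ■

We can now locate the transition.

**Theorem 1** *Let $p_c$ be given by (2).*

(i) *If $p\le p_c$, then $\zeta_d\triangleq\sup_{\theta,x,x'}|f_\theta(x)-f_\theta(x')|$ tends to $0$. The convergence is exponential if $p<p_c$.*

(ii) *If $p>p_c$, then for every $\epsilon>0$ there is $s_0$ with the following property. For $s\ge s_0$, there is a set $X$ of $\Omega(d^2/\log^2d)$ images such that, for every $y:X\to\{0,1\}$, some $\theta$ satisfies*
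$$|f_\theta(x)-y(x)|\le\epsilon\quad\text{and}\quad h_\theta(x)=y(x)\qquad\text{for all }x\in X.$$
*The implied constant may also depend on $\epsilon$.*

*Proof:* The output can depend on the image only if an open path joins the first layer to the last. Hence $\zeta_d\le(2s+1)^2\Pr[\{0\}_{d-1}\ne\emptyset]$, and (i) follows from (P1). We prove (ii) in five steps.

*1) A program on integers:* For $\Delta>0$, the instruction $(a,\Delta)$ replaces an integer $q$ by $q-\Delta$ if $q\ge a$, and otherwise leaves it unchanged. Given labels $y_{ij}$ for $1\le i\le m$ and $0\le j<m$, let $w_i=\sum_j(1-y_{ij})3^j$. Consider the following $3m$ instructions:

- for $i=m,\dots,1$, apply $(i3^m,\ i3^m-w_i)$;
- for $j=m-1,\dots,0$, apply $(2\cdot3^j,\ 3^m)$ and then $(3^j,\ 3^j)$.

Start from $q=i3^m+3^j$. The first group produces $w_i+3^j$, which has a ternary digit $2$ exactly when $y_{ij}=0$. The second group scans the digits from the top. It removes each digit $1$, and makes $q$ negative if it meets a digit $2$. The final value is therefore $0$ if $y_{ij}=1$, and negative otherwise.

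On these starting values, every instruction $(a,\Delta)$ produces a result smaller than $a$. Repeating an instruction thus has no further effect.

*2) Encoding by magnitude:* Set
$$\lambda=9c/p,\qquad\Lambda=(2s+1)^2\lambda^d,\qquad B=4\Lambda^2.$$
The *value* of a site is the sum of its channels. A positive number in layer $l$ *encodes* $q$ if it lies in $[\lambda^{-l}B^q,\lambda^lB^q]$. The image $x_{ij}$ has first channel constantly equal to $B^q$, where $q=i3^m+3^j$, and its other channels are zero.

A *relay* is a layer with all filter entries $1$ and all biases $0$. At an open site, it produces a value between $1$ and $9c$ times the largest neighboring value. This value encodes the largest integer encoded by a neighbor.

*3) Gates:* To execute $(a,\Delta)$, let $\tau=B^a/(2\Lambda)$. A *step* uses two layers and two channels at each site, the other channels being zero. From a number $V\ge0$, it computes
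$$(x_1,x_2)=\big(V,\ (V-\tau)_+\big),\qquad\text{and then}\qquad\big((x_1-2x_2)_+,\ B^{-\Delta}x_2\big), \tag{4}$$
with dropout after each layer. A *gate* consists of $r$ steps. In the first, $V$ is the sum of the nine neighboring values. In later steps, $V$ is the value at the same position.

If $V$ encodes $q<a$, then $V\le B^{a-1}\Lambda<\tau$, and a step returns $V$ or $0$.

If $V$ encodes $q\ge a$, call it *stale*. Then $V\ge2\tau$, so $V/2\le V-\tau\le V$. When the unit $x_2$ is retained, the step returns $B^{-\Delta}(V-\tau)$, which encodes $q-\Delta$, or it returns $0$. When $x_2$ is dropped, the step returns $V$ or $0$.

This gives two events at each position of a gate, both depending only on the mask.

- The gate *passes* if all $2r$ units of channel 1, and both units of channel 2 in the first step, are retained. A nonzero input, stale or not, then gives a nonzero output. This has probability $\pi=p^{2r+2}$.
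- The gate *leaks* if all $2r$ units of channel 1 are retained and all $r$ units $x_2$ are dropped. A stale output is possible only in this case. This has probability $\pi'=p^{2r}(1-p)^r$.

*4) Schedule:* Take $M$ and $T_0$ from Lemma 2 with $\eta=\epsilon/2$, and let $T=\lceil\sqrt{M/\pi}\rceil$. Since $\pi'/\pi\to0$ as $r\to\infty$, we can fix $r$ so that
$$T\ge T_0\qquad\text{and}\qquad(2T+3)^2\pi'\le\tfrac12. \tag{5}$$
Set $s_0=T$. These choices do not depend on $d$ or $s$.

A *round* is $T$ relays followed by a gate. The network consists of fewer than $T+2r$ initial relays and then $N=\lfloor d/(T+2r)\rfloor$ rounds. Choose $R=O(\log d)$ with
$$d\,(2d+2s+1)^2\,2^{-R}\le\epsilon/2. \tag{6}$$
Let $m=\lfloor N/(3R)\rfloor$, and devote at least $R$ consecutive rounds to each instruction. The output is the sum of all units in layer $d$, minus $1/(2\Lambda)$.

*5) Correctness:* Suppose that all nonzero sites encode the correct integer when an instruction begins. A stale value at its end requires leaks in $R$ consecutive rounds, each within distance $T+1$ of the preceding one. By (5), such a chain exists with probability at most $(2d+2s+1)^22^{-R}$. By (6), except with probability $\epsilon/2$, there is no such chain for any instruction. By induction, all nonzero sites then encode the correct integer after each instruction.

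It remains to show that a nonzero value reaches the last layer. Follow paths backward from $Q_T\subseteq Q_s$. In each round, we require that the gate passes, and then take $T$ steps through open sites. This is the process of Lemma 2. It stays inside the feature maps, whose radius grows by one at each step backward.

The initial relays are covered by imagining one more round, with the mask extended below layer 1. This is valid because a passing gate has an open site in each of its layers. Thus, except with probability $\epsilon/2$, some backward path reaches the image, whose value is positive everywhere.

On the intersection of these two events, the final sum is at least $1/\Lambda$ if $y_{ij}=1$. It is at most $\Lambda/B=1/(4\Lambda)$ if $y_{ij}=0$. Hence $|f_\theta(x_{ij})-y_{ij}|\le\epsilon$.

In the weight-scaled network no unit is dropped, and $\lambda$ absorbs the factor $p$ in each layer. So $h_\theta(x_{ij})=y_{ij}$ as well. Finally, $|X|=m^2=\Omega(d^2/\log^2d)$. ■

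### D. The averaged network

We next show that the mask can act as a source of capacity. The network will produce a random subset sum, and the average will detect whether a given number can occur.

**Lemma 3** *Let $0<p<1$, $m=\lfloor d/8\rfloor$, $2\le k\le m$, and $\mu=\min\{p,1-p\}^{3k^2d}$. There are $m^2(k^2-1)$ images which are shattered by the classifiers $\bar h_\theta$ and $(p\mu/2)$-shattered by the functions $f_\theta$.*

*Proof:* We use three channels and the window $\Omega=\{0,\dots,k-1\}^2$.

*1) A random subset sum:* For $l\le2m$, layer $l$ applies, at each position, the map
$$(x_1,x_2,x_3)\mapsto\big(x_1,\ a_l(x_1-\beta_l)_+,\ x_2+x_3\big),$$
where $a_l>0$ and $\beta_l\ge0$. One further layer adds channel 2 to channel 3.

We then sum channel 3 over $\Omega$. For a unit vector $o$, one layer sets $x_1(u)\leftarrow x_3(u+o)$ and copies $x_3$. Each of the next $k-1$ layers sets
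$$x_1(u)\leftarrow x_1(u+o),\qquad x_3(u)\leftarrow x_3(u)+x_1(u).$$
We do this in both coordinate directions, and then copy channel 3 up to layer $d-1$. The summation ends by layer $d/2+1$, so all positions used exist.

Let $Z=x_3^{d-1}(0)$. Consider a nonnegative image whose second channel is zero and whose third channel is zero away from the origin. Under any mask, $Z$ is the sum of a subcollection of the terms
$$x_3(0),\qquad a_l\big(x_1(u)-\beta_l\big)_+\quad(u\in\Omega,\ l\le2m), \tag{7}$$
because each term travels along a single chain of units.

Each term of the second kind has its own unit in channel 2, and at most $3k^2d$ units influence $Z$. So every subcollection containing $x_3(0)$ occurs with probability at least $\mu$.

*2) Storing the labels:* Set $P=k^2-1$, $K=mP$ and $A=3^K$. Given labels $y_{ij}$ for $1\le i\le m$ and $0\le j<K$, let $w_i=\sum_jy_{ij}3^j<A/2$, and put $w_0=w_{-1}=0$. For $1\le l\le m$, choose
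$$a_l=2A-(w_l-2w_{l-1}+w_{l-2}),\quad\beta_l=A+l-1,\qquad a_{m+l}=3^{P(l-1)},\quad\beta_{m+l}=0.$$
Note that $a_l\ge A$ for $l\le m$. Define
$$D_i=Ai(i+1)+(A+i)\sum_{l=1}^m3^{P(l-1)},\qquad Z^*=D_m+A.$$

The image $x_{ij}$ has $x_1(0)=A+i$ and $x_3(0)=Z^*-D_i+3^j$. At the other $P$ positions of $\Omega$, its first channel takes the values $3^0,\dots,3^{P-1}$. All remaining entries are zero. These images do not depend on the labels.

The nonzero terms in (7) with $u\ne0$ are exactly $3^0,\dots,3^{K-1}$. Every nonzero term at the origin is at least $A$. Since
$$\sum_{l\le i}a_l(i-l+1)=Ai(i+1)-w_i,$$
the terms at the origin sum to $Z^*+3^j-w_i$.

If one of these nonzero terms is lost, then $Z\le Z^*+3^j+A/2-A<Z^*$. Otherwise, $Z=Z^*$ exactly when the retained powers of $3$ sum to $w_i-3^j$. By uniqueness of ternary expansions, this is possible if and only if $y_{ij}=1$. Therefore
$$\Pr[Z=Z^*]\ge\mu\ \text{ if }y_{ij}=1,\qquad\Pr[Z=Z^*]=0\ \text{ if }y_{ij}=0. \tag{8}$$

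*3) The last layer:* The variable $Y=Z-Z^*$ is an integer. Let layer $d$ compute $(Y+1)_+$, $(Y)_+$ and $(Y-1)_+$ at the origin. Give these units output weights $1,-2,1$, and take the output bias $-p\mu/2$. Then
$$\mathbb E_\xi F_\theta=p\Pr[Y=0]-p\mu/2,$$
so (8) gives $\bar h_\theta(x_{ij})=y_{ij}$.

Alternatively, let layer $d$ compute $(Y)_+$ and $(-Y)_+$, with output weights $-1,-1$ and bias $1/2$. When $Y\ne0$, the output is positive exactly when the one active unit is dropped. Hence $f_\theta=1-p+p\Pr[Y=0]$, and (8) gives the second claim. ■

**Theorem 2** *For every $0<p<1$, the averaged classifiers $\{\bar h_\theta\}$ have VC dimension $\Theta(d^4)$.*

*Proof:* The lower bound is Lemma 3 with $k=m$.

For the upper bound, suppose that $n\ge W$ images are shattered. Apply Lemma 1 to all $nU2^U$ pre-activations, over all images and masks. On each resulting pattern, the $n$ averaged outputs are polynomials in $\theta$ of degree at most $d+1$. By [22],
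$$2^n\le(2nU2^U+1)^W\,2^{O(d^2\log d)}\,\big(8\mathrm e(d+1)n/W\big)^W.$$
Since $WU=O(d^4)$, this gives $n=O(d^4)$. ■

With subsampling, the gap between averaging and weight scaling becomes exponential. Let layers $1$ and $d$ have $1\times1$ filters, and let the others have $2\times2$ filters of stride $2$. The image has $4^{d-2}$ pixels, and the network can form a random subset sum $Z$ of them. Let pixel $i$ of image $j$ equal $2^i$ for $i\ne j$, and $0$ for $i=j$. Then $Z=\sum_{i\in I}2^i$ is possible exactly when $j\notin I$. The last layer of Lemma 3 therefore shatters $4^{d-2}$ images. In contrast, the proof of Lemma 1 bounds the VC dimension of the weight-scaled classifiers by $O(d^3)$.

### E. Intermediate scales

We return to the architecture of section II. The quadratic and quartic laws are the two ends of one formula.

**Theorem 3** *For $0<\gamma\le1/4$, let*
$$D(d,\gamma)\triangleq d\cdot\min\{d+\ln(1/\gamma),\ d^3\}.$$
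*The following bounds hold uniformly in $\gamma$.*

(i) *If $p>p_c$ and $s$ is sufficiently large, then*
$$\Omega(D/\log^2d)\le\mathrm{fat}_\gamma(d)\le O(D\log d).$$

(ii) *For every $p$, if $\ln(1/\gamma)\ge d\ln d$, then $\mathrm{fat}_\gamma(d)=\Theta(D)$.*

(iii) *If $p<p_c$, there is $\kappa>0$ such that $\mathrm{fat}_\gamma(d)\le1$ whenever $\ln(1/\gamma)\le\kappa d$.*

*Proof:* Suppose that $n$ images are $\gamma$-shattered, and fix $2^n$ witnessing parameter vectors. Following the sampling argument of [24], draw $M=\lceil n/\gamma^2\rceil$ masks. Since $2n2^n\exp(-2M\gamma^2)<1$, Hoeffding's inequality gives a choice for which all $n2^n$ empirical frequencies differ from $f_\theta(x_i)$ by less than $\gamma$.

The witnesses then have distinct output patterns on the $nM$ image–mask pairs. Lemma 1 gives $n=O(d^2\log d+d\ln(1/\gamma))$. Using all $2^U$ masks instead gives $n=O(d^4)$. These two estimates prove the upper bounds.

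For a suitable constant $C$, Lemma 3 applies at scale $\gamma$ whenever $Ck^2d\le\ln(1/\gamma)$. If $\ln(1/\gamma)\ge4Cd$, the largest admissible $k$ gives $\mathrm{fat}_\gamma(d)=\Omega(D)$ for every $p$. Otherwise $D=O(d^2)$, and the lower bound in (i) follows from Theorem 1(ii) with $\epsilon=1/4$.

Finally, if two images are $\gamma$-shattered, then $f_\theta(x_1)-f_\theta(x_2)$ takes two values at least $4\gamma$ apart. This forces $\zeta_d\ge2\gamma$, so (iii) follows from Theorem 1(i). ■

## IV. Consequences for the training set size

We now express the results in terms of the errors (1).

**Corollary 1** *Let $0<\epsilon,\delta\le1/100$.*

(i) *For every $p$ and every distribution, a training set of size $O\big((d^2\log d+\ln(1/\delta))/\epsilon^2\big)$ ensures that, with probability at least $1-\delta$, all $\theta$ satisfy $|e(\theta)-\hat e_S(\theta)|\le\epsilon$.*

(ii) *If $p\le p_c$, no network has an error $e(\theta)$ smaller than that of the best constant classifier by more than $\zeta_d=o(1)$.*

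(iii) *If $p>p_c$ and $s\ge s_0$, there are a distribution and a constant $\kappa>0$, independent of $d$, such that the following holds when $|S|\le\kappa d^2/\log^2d$. For every target and training set, some $\theta$ has $\hat e_S(\theta)\le\epsilon$ and $e(\theta)\ge1-2\epsilon$, and its weight-scaled classifier has testing error at least $1-\epsilon$. Moreover, every learning algorithm has expected error at least $(1-\epsilon)/2$ on some target for which $\inf_\theta e(\theta)\le\epsilon$.*

(iv) *For every $p$, learning the class $\{\bar h_\theta\}$ in the realizable case, to error $\epsilon$ with confidence $1-\delta$, has sample complexity $\Theta\big((d^4+\ln(1/\delta))/\epsilon\big)$.*

*Proof:* For (i), attach an independent mask to each training image. By Jensen's inequality, $\mathbb E\sup_\theta|e-\hat e_S|$ is at most the expected uniform deviation for the classifiers $(x,\xi)\mapsto1(F_\theta(x,\xi)>0)$. By Lemma 1 and the standard VC bound [25], this is $O(\sqrt{d^2\log d/|S|})$. The bounded differences inequality gives the claim.

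Part (ii) holds because $f_\theta$ is within $\zeta_d$ of a constant.

For (iii), take the uniform distribution on the set $X$ of Theorem 1, and let $|S|\le\epsilon|X|$. The labeling which agrees with the target on $S$ and disagrees elsewhere gives the first assertion. For the second, choose the target uniformly at random. Its labels outside $S$ are then independent of the training data.

Part (iv) follows from Theorem 2, since a class of VC dimension $V$ has realizable sample complexity $\Theta((V+\ln(1/\delta))/\epsilon)$ [26], [27]. ■

## V. Conclusion

For ReLU CNNs with a fixed number of channels, unrestricted weights, and no pooling or normalization, we determined how dropout affects the growth of capacity with depth. At or below the percolation threshold, the noisy network loses its input. Above it, with a large enough last feature map, the depth exponent remains $2$. Exact averaging over masks raises the exponent to $4$, and Theorem 3 describes the passage between the two.

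These are worst-case results. The constructions use very large weights, the quartic law relies on exponentially small probabilities, and we make no claim about the networks found by gradient descent. The exponent $4$ also arises for a different reason than in [1], and we do not offer it as an explanation of the experiments there. We have not closed the logarithmic gap at constant scale or proved matching upper bounds for $\tanh$ units.
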